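\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\one{\mathbf{1}}
\def\Aut{\mathrm{Aut}}
\def\Po{\mathrm{Po}}
\def\Hub{\mathrm{Hub}}
\def\St{\mathrm{St}}
\def\MC{\mathrm{MC}}
\def\qed{\hfill$\Box$}

\begin{document}

\title{A Central Limit Theorem for the Maximum Cut of Sparse Random Networks at Every Average Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed $\lambda>0$, we prove that the maximum cut of the unweighted Erd\H{o}s--R\'enyi network $G(N,\lambda/N)$ is asymptotically normal, with variance asymptotic to a positive constant times $N$. This gives the limit law of the two-group disassortative community detecting function. The fluctuation is approximated in mean square by linear combinations of centered tree counts, which also yields the joint law of the optimum before and after a random perturbation of the network. We prove asymptotic normality as well for the ground state energy when the edges have independent signs, negative with probability at least $1/2$. This includes the $\pm1$ Viana--Bray spin glass. The proof uses no decay of correlations. It rests on a rigidity theorem for zero temperature cavity states, obtained by studying nodes of large degree.
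\end{abstract}

\setlength{\parskip}{1.5ex}

\section{Introduction}
A community detecting function gives a score to each partition of a network, and the optimal score measures how much structure the network has. On a random network this optimum is a random variable, and most of the theory concerns its mean. Zhang and Lim \cite{ZL} asked how far one network can be from that mean. For quadratic functions on networks of bounded degree they gave martingale tail bounds at the scale $N^{-1/2}$, and they observed this scale in simulations of sparse Erd\H{o}s--R\'enyi (ER) networks.

They had three uses in mind: replacing a network by an ensemble, judging the effect of a perturbation, and testing significance. A tail bound gives a one-sided answer to each question. A sharp answer requires the limit law of the optimum.

In this paper we find that law for the function that rewards edges between the two groups, whose optimum is the maximum cut. On ER networks of any fixed average degree the law is normal (Theorem 1). We also find the joint law of the optima of a network and of its perturbation (Theorem 2), and we extend the normal limit to signed networks whose edges are negative with probability at least $1/2$ (Theorem 6). Modularity and minimum bisection are not covered.

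The difficulty is that the model is expected to be a spin glass at large degree, so the effect of an edge on the optimum cannot be computed from its neighborhood. There is also no temperature or continuous edge weight in which to differentiate. We must show that the average effect of attaching a small tree to the network is insensitive to the global fluctuations of the network. Otherwise the optimum could be a nonlinear function of these fluctuations, and its limit law would not be normal.

We show that this average effect can be read off from the way nearly optimal cuts behave around nodes of large degree, which we call hubs. Hubs are rare, but every finite tree occurs with positive density. Their spins turn out to be frozen, free, or governed by an exact Boltzmann law. In each case suitable trees of hubs measure the quantity that we need.

\section{Background}
The maximum cut of $G(N,\lambda/N)$ has a phase transition at $\lambda=1$ \cite{CGHS}. Bayati, Gamarnik and Tetali \cite{BGT} proved that it converges after division by $N$, and Salez \cite{Sal} extended this to prescribed degrees. Dembo, Montanari and Sen \cite{DMS} found the limit to second order for large $\lambda$. The M\'ezard--Parisi formula for diluted spin glasses was proved in 2026 \cite{OAI,Pan}. These results describe the leading order in $N$.

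Less is known about fluctuations. Guerra and Toninelli \cite{GT} treated the Viana--Bray model at high temperature. Cao \cite{Cao} proved central limit theorems for sparse optimization problems with long range independence, such as maximum weight matching. Coja-Oghlan, Kaaser, Rolvien, Zakharov and Zampetakis \cite{CKRZZ} treated the ferromagnetic Ising model at positive temperature. Boettcher \cite{Boe} studied ground state fluctuations of sparse spin glasses numerically. We know of no earlier central limit theorem for the maximum cut at any fixed $\lambda>1$.

Several of our tools are borrowed. We use the cavity scheme of Aizenman, Sims and Starr \cite{ASS}, and the interpolation of Franz and Leone \cite{FL} in the random walk form of \cite{Sal}. Our stationary states are a zero temperature form of stochastic stability \cite{AC}. The parameter $y$ below corresponds to the reweighting parameter of M\'ezard and Parisi \cite{MP}, and the appearance of Gumbel laws is in the spirit of Ruzmaikina and Aizenman \cite{RA}. The alternative between tight and spread out energies resembles Schmidt's for cocycles \cite{Sch}. Lemma 3 adapts the entropy inequality for monotone difference schemes \cite{CM}. The last step uses the orthogonal decomposition of graph statistics \cite{Jan}. The new ingredients are the hub formula (Theorem 5) and the rigidity that follows from it (Theorem 4).

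\section{General Model}
Let $G$ be the ER network on $N$ nodes with edge probability $p=\lambda/N$ and adjacency matrix $A$. The general optimum of \cite{ZL} is
$$H(G)=\min_s\Big(-\frac1N\sum_{i,j}F_{ij}s_is_j\Big).$$
We take $F=-A$ and let $s$ range over $\{\pm1\}^N$. Put
$$\cE_G(s)=-\sum_{ij\in G}s_is_j,\qquad f(G)=\max_s\cE_G(s).$$
Then $H(G)=-2f(G)/N$. If $G$ has $m$ edges, its maximum cut is $\MC(G)=(m+f(G))/2$.

For a graph $\Gamma$ without isolated vertices, with $v(\Gamma)$ vertices and $e(\Gamma)$ edges, let $Y_\Gamma$ be the sum of $\prod_e(A_e-p)$ over all copies of $\Gamma$ in the complete graph.

{\bf Theorem 1} \emph{Fix $\lambda>0$. There are constants $a(T)$, indexed by the unlabeled trees with at least one edge, such that}
\begin{equation}\label{main}
\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\,\E\Big(f-\E f-\sum_{e(T)\le K}a(T)Y_T\Big)^2=0 .
\end{equation}
\emph{Put $\sigma_T^2=a(T)^2\lambda^{e(T)}/|\Aut\,T|$ and $\sigma^2=\sum_T\sigma_T^2$. Then $0<\sigma^2<\infty$, and}
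$$\frac{\mathrm{Var}f}N\to\sigma^2,\qquad \frac{f-\E f}{\sqrt N}\Rightarrow\mathcal N(0,\sigma^2).$$
\emph{The same statements hold for $\MC(G)$, with $a(T)$ replaced by $\frac12(a(T)+\one\{e(T)=1\})$.}

In particular $\sqrt N(H-\E H)\Rightarrow\mathcal N(0,4\sigma^2)$. Next consider the perturbation of \cite{ZL}, normalized to preserve the ensemble. Obtain $\tilde G$ from $G$ by deleting each edge with probability $p_0$ and adding each absent edge with probability $pp_0/(1-p)$, independently.

{\bf Theorem 2} \emph{For fixed $\lambda>0$ and $p_0\in[0,1]$, the pair $(f(G)-\E f,\ f(\tilde G)-\E f)/\sqrt N$ converges to a centered normal pair with variances $\sigma^2$ and covariance $\sum_T\sigma_T^2(1-p_0)^{e(T)}$.}

To prove these theorems we need a language for small modifications of a large network.

{\bf Gadgets and states.} A \emph{gadget} is a real function $B$ of finitely many \emph{cavity spins} $x_1,x_2,\ldots\in\{\pm1\}$. Its maximum norm is $\|B\|$. We write $B\oplus C$ for the sum of $B$ and $C$ placed on disjoint spins. A \emph{valuation} is a real function $M$ of gadgets such that
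$$M(0)=0,\quad M(B+a)=M(B)+a,\quad M(\max(B,C))=\max(M(B),M(C)),$$
where $a$ is any constant. On the functions of finitely many given spins, a valuation has the form
\begin{equation}\label{rep}
M(B)=\max_x\,(B(x)-u(x)),\qquad u(x)\in[0,\infty],\quad\min u=0 .
\end{equation}
To see this, write $B=\max_x(B(x)-R\one_{\ne x})$ with $R$ large. Thus valuations are monotone, convex and $1$-Lipschitz. They form a compact metrizable space under pointwise convergence.

A \emph{state} $\rho$ is the law of a random valuation that is invariant under permutations of the cavity spins. The \emph{price} of $B$ is $\Pi(B)=\E M(B)$. Attaching a gadget $W$ produces the valuation
$$M^W(B)=M(W\oplus B)-M(W),$$
whose law we call $\Theta_W\rho$. The maps $\Theta_W$ on states are continuous and affine, and $\Theta_W\Theta_{W'}=\Theta_{W\oplus W'}$. A state is \emph{stationary} if all of them fix it. In that case $\Pi(B\oplus C)=\Pi(B)+\Pi(C)$.

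{\bf Tree gadgets.} Take a finite tree and call some of its leaves \emph{terminals}. The other vertices are \emph{internal}, and there must be at least one. Give each terminal its own cavity spin. The \emph{tree gadget} $\Psi$ is the maximum over the internal spins of $-\sum s_us_v$, summed over the edges. If $U$ is a function of the internal spins, $\Psi_U$ is obtained by adding $U$ before maximizing. We also use the edge gadget $I=-x_1x_2$.

Two stationary states with prices $\Pi,\Pi'$ are \emph{compatible} if, for all tree gadgets $\Psi$ and all $U$,
\begin{equation}\label{comp}
\Pi(\Psi)-\Pi(\Psi_{-U})\le\Pi'(\Psi_U)-\Pi'(\Psi).
\end{equation}
Replacing $U$ by $-U$ shows that this relation is symmetric.

{\bf Limit states.} A network $G$ and independent uniform nodes $v_1,v_2,\ldots$ define the valuation
$$M(B)=\max_s\big(\cE_G(s)+B(s_{v_1},s_{v_2},\ldots)\big)-f(G).$$
Here we allow any $p$ with $Np\to\lambda$. A \emph{stable weight} is a sequence of functions $\gamma(G)\in[0,2]$ of mean $1$ such that $\E|\gamma(G\cup\Phi)-\gamma(G)|\to0$ whenever $\Phi$ is a uniformly placed copy of a fixed forest. A \emph{limit state} is a subsequential limit of the law of $M$ under $\gamma\,d\P$.

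{\bf Theorem 3} \emph{For each $\lambda>0$ there is a stationary state $\rho_*$ with the following property. For every limit state $\rho$ there is a stationary state that is compatible with $\rho_*$ and gives every tree gadget the same price as $\rho$ does.}

{\bf Theorem 4} \emph{Two compatible stationary states give every tree gadget the same price.}

So the price of a tree gadget depends neither on the subsequence nor on the weight. We prove Theorem 3 in Section 4, Theorem 4 in Sections 5 and 6, and Theorems 1 and 2 in Section 7.

\section{Limit States of ER Networks}
Theorem 3 needs two lemmas. Let $\Psi$ be a tree gadget or $I$, with $k$ edges and $a$ internal vertices. An \emph{occurrence} of $\Psi$ in $G$ is an injection $\iota$ of its vertices into the nodes that sends edges to edges, such that the images of internal vertices have no other edges. By the usual second moment computation, the number $n_\Psi$ of occurrences satisfies $n_\Psi/N\to c_\Psi=\lambda^ke^{-\lambda a}$ in $L^2$.

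To \emph{plant} $\Psi$, choose $\iota$ uniformly among the injections that send internal vertices to isolated nodes, and add the images of the edges. Call the result $G^+$.

{\bf Lemma 1} \emph{Under a stable weight, the law of $(G^+,\iota)$ is within $o(1)$ in total variation of the law of $G$ with a uniformly chosen occurrence. Consequently $\Theta_\Psi\rho=\rho$ for every limit state $\rho$.}

{\bf Proof of Lemma 1} First let $\gamma=1$. Let $G_0$ have $(e^{-\lambda}+o(1))N$ isolated nodes and $(c_\Psi+o(1))N$ occurrences, and let $\iota$ be one of them. The pair $(G_0,\iota)$ arises from $G_0$ minus the edges of $\iota$. Its probability is therefore at least
$$(1+o(1))\,\P(G=G_0)\,p^{-k}e^{\lambda a}N^{-k-1}=(1+o(1))\,\P(G=G_0)/n_\Psi(G_0).$$
These lower bounds sum to $1-o(1)$, which proves the first claim. For general $\gamma$, stability lets us replace $\gamma(G)$ by $\gamma(G^+)$, because with high probability $\iota$ has a bounded density with respect to a uniform injection.

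The terminals of $\iota$ are asymptotically independent uniform nodes, and finitely many further samples avoid its internal vertices with high probability. So the valuation of $G^+$ is asymptotically distributed as $M^\Psi$. \qed

{\bf Lemma 2} \emph{Let $\Pi$ be the price of a stationary state. Let $\mathcal F$ be a real function of finitely many internal spins, to which $n$ half-edges are attached. Form $j\le n/2$ edges from uniformly chosen disjoint pairs of half-edges, and join every other half-edge to its own terminal. Add the energies of these edges to $\mathcal F$, maximize over the internal spins, and call the resulting gadget $\mathcal F_j$. Then, with an absolute implied constant,}
$$\E\,\Pi(\mathcal F_j)+j\,\Pi(I)\le\Pi(\mathcal F_0)+O(n^{2/3}).$$

{\bf Proof of Lemma 2} Let $\psi(i,l)$ be $i\Pi(I)$ plus the expected price when $i$ random pairs are formed, $l$ random half-edges receive terminals, and the other $r=n-2i-l$ are idle. Changing $i$ or $l$ by one changes $\psi$ by at most $2$.

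Fix the arrangement and the valuation. By (\ref{rep}), the value is a maximum over the internal spins and finitely many cavity spins, among which we include many unused ones. Adding an edge between two of these spins changes the maximum by $1-\mathcal K(u,v)$, where
$$\mathcal K(u,v)=\int_0^2\one\{s_u=s_v\text{ in all configurations within $t$ of the maximum}\}\,dt .$$
The integrand is the indicator of an equivalence relation, so $\mathcal K$ is positive semidefinite. Apply this to the difference of the uniform measures on the idle half-edges and on the unused cavity spins. Take expectations and let the number of unused spins grow. By stationarity, an edge between two unused spins has price $\Pi(I)$. We get
$$\psi(i,l+1)\ge\tfrac12\big(\psi(i+1,l)+\psi(i,l)\big)-O(1/r).$$

Let $d=\lceil n^{2/3}\rceil$. We may assume $2j>d$. Start at $(0,n-d)$ and make $2j-d$ steps, each of which lowers $l$ by one and raises $i$ by one with probability $1/2$. Then $r$ is a simple random walk started at $d$. Stop it if it leaves $[d/2,3d/2]$, which has probability $O(e^{-cn^{1/3}})$. The mean of $\psi$ increases by $O(n/d)$ in all, and an unstopped walk ends within $O(d)$ of $(j,n-2j)$. \qed

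{\bf Proof of Theorem 3} Let $\rho$ be a limit state. By the Markov--Kakutani theorem, the closed convex hull of $\{\Theta_W\rho\}_W$ contains a stationary state $\bar\rho$. If $\Psi$ is a tree gadget or $I$, Lemma 1 gives $\Pi(W\oplus\Psi)=\Pi(\Psi)+\Pi(W)$ for the prices of $\rho$. Hence $\Psi$ has the same price in $\rho$, in every $\Theta_W\rho$, and in $\bar\rho$.

\emph{The reference state.} Let $\bar f_N=\E f(G(N,\lambda/N))$. Along a subsequence, $\bar f_{N+1}-\bar f_N$ converges to a number $b_*\le\liminf\bar f_N/N$. Start from $G(N,\lambda/(N+1))$. Adding a node of asymptotically $\Po(\lambda)$ degree gives the network of size $N+1$. Adding asymptotically $\Po(\lambda/2)$ uniform edges gives the network of size $N$. Take a limit state of the starting networks along this subsequence, with $\gamma=1$, and let $\rho_*$ be a stationary state obtained from it as above. Its prices satisfy
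$$b_*=\E\,\Pi_*(\St)-\tfrac\lambda2\Pi_*(I),$$
where $\St$ is a star with $\Po(\lambda)$ terminals.

\emph{An upper bound.} Fix a tree gadget $\Psi$ with $k$ edges and a function $U$, and put $\Delta=\Pi_*(\Psi_U)-\Pi_*(\Psi)$. For the moment let $G$ be the multigraph with $\Po(\lambda N/2)$ independent uniform edges. Given its degrees, it is a uniform pairing of half-edges. Color each edge red with probability $1/2$. Let $\Xi$ be the gadget in which all $N$ nodes are internal, the red edges are kept, and each half of any other edge leads to its own terminal. Lemma 2 and additivity give
$$\E\,\Pi_*(\Xi)+\tfrac{\lambda N}4\Pi_*(I)\le N\,\E\,\Pi_*(\St)+o(N).$$
Mark the components of $\Xi$ that are isomorphic to $\Psi$. To each of them add the average of $U$ over all isomorphisms, and let $V(s)$ be the sum of these terms. By additivity and convexity, adding $V$ raises the price of $\Xi$ by at most $\Delta$ times the number of marks. The function $V$ depends only on the degrees and the red edges. So we may apply Lemma 2 again to pair all remaining half-edges, and obtain
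\begin{equation}\label{upper}
\E\max_s(\cE_G+V)\le Nb_*+\Delta\,\E(\text{number of marks})+o(N).
\end{equation}
The multigraph and the ER network can be coupled to differ in $o(N)$ edges on average. So the case $U=0$ shows that $\E f=Nb_*+o(N)$.

An occurrence of $\Psi$ gives a mark exactly when its internal edges are red and its terminal edges are not. Apart from $o(N)$ marks near short cycles, each mark comes from $|\Aut\,\Psi|$ occurrences. Put $\theta=2^{-k}/|\Aut\,\Psi|$ and
$$\Upsilon(G)=\max_s\Big(\cE_G(s)+\theta\sum_\iota U(s\circ\iota)\Big)-f(G),$$
with the sum over all occurrences. Jensen's inequality over the colors and (\ref{upper}) give $\E\Upsilon\le\theta c_\Psi N\Delta+o(N)$.

Each node is internal in a bounded number of occurrences, so one edge changes $\Upsilon$ by $O(1)$. The bound on $\E\Upsilon$ therefore holds for the ER network, and there $\mathrm{Var}\,\Upsilon=O(N)$ by the Efron--Stein inequality. Hence, for every stable weight,
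\begin{equation}\label{tilt}
\E[\gamma\Upsilon]\le\theta c_\Psi N\Delta+o(N).
\end{equation}

\emph{Compatibility.} Attach a fixed gadget $W$ to uniform nodes of $G^+$, and let $\hat s$ be the lexicographically first maximizer. With high probability,
$$M(W\oplus\Psi)-M(W\oplus\Psi_{-U})\le U(\hat s\circ\iota).$$
By Lemma 1, the weighted mean of the right side is within $o(1)$ of that of $n_\Psi^{-1}\sum_\iota U(\hat s\circ\iota)$, where now $\hat s$ maximizes $\cE_G+W$. Since $\cE_G(\hat s)\ge f(G)-2\|W\|$, the sum is at most $(\Upsilon+2\|W\|)/\theta$. By (\ref{tilt}), the prices of $\Theta_W\rho$ satisfy $\Pi(\Psi)-\Pi(\Psi_{-U})\le\Delta$. This inequality is closed and linear in the state, so it holds for $\bar\rho$. \qed

\section{Hubs in a Stationary State}
Fix a finite family $\mathcal S$ of gadgets, called \emph{arms}, that contains $1-x_1$. For an arm $S$ put $S^+=S$ and $S^-(x)=S(-x)$. A \emph{bundle of size $L$} consists of $\Po(L)$ independent uniform arms $S_i$, placed on fresh cavity spins. For a bundle $h$ and a sign vector $J$ write
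$$h(J)=\sum_iS_i^{J_i}.$$
Random sign vectors are always uniform and independent. Take $r$ independent bundles $h_1,\ldots,h_r$ of size $L$, and a family $B=(B_\tau)_{\tau\in\{\pm1\}^r}$ of gadgets on other spins. Define
$$\Hub_L(B)=\max_\tau\Big(B_\tau+\sum_{i=1}^rh_i(\tau_iJ_i)\Big).$$
Here $\tau_i$ is the spin of the $i$th hub, and $B_\tau$ is the payoff of the pattern $\tau$.

{\bf Theorem 5} \emph{For every stationary state there are a random $y\in[0,\infty]$ and a random monotone function $\zeta$ of gadgets, with $\zeta(0)=0$, $\zeta(B+a)=\zeta(B)+a$ and $\E\zeta(B)=\Pi(B)$, such that the following hold.}

(i) \emph{For every $W$, the pair $(y,\ \zeta(W\oplus\cdot)-\zeta(W))$ has the law of $(y,\zeta)$.}

(ii) \emph{On $\{y>0\}$, $\zeta(B\oplus S^+)=\zeta(B\oplus S^-)$ for all $S\in\mathcal S$. On $\{y=\infty\}$, $\zeta(B)=\max B$.}

(iii) \emph{For every family $B$,}
$$\lim_{L\to\infty}\E\big[\Pi(\Hub_L(B))-\Pi(\Hub_L(0))\big]=Q(B):=\E\Big[\frac1y\log\Big(2^{-r}\sum_\tau e^{y\zeta(B_\tau)}\Big)\Big].$$
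\emph{The integrand means the average of the $\zeta(B_\tau)$ when $y=0$, and their maximum when $y=\infty$.}

We first prove a lemma on random distributions. The \emph{shape} of a distribution function $F$ is its class under translation. Shapes are metrized by the L\'evy distance, minimized over translations. For $a\ge0$ put $D_aF(t)=F(t)F(t+a)$. This map is continuous on shapes.

{\bf Lemma 3} \emph{If the law of a random shape is invariant under every $D_a$, then almost surely the shape is a point mass or a Gumbel law $\exp(-e^{-yt})$ with $0<y<\infty$.}

{\bf Proof of Lemma 3} Let $\Lambda=-\log F$, so that $D_a$ replaces $\Lambda$ by $\Lambda+\Lambda(\cdot+a)$ and $D_0$ doubles it. The gaps between the points $t_j=\inf\{t:\Lambda(t)\le2^{-j}\}$, $j\in\mathbb Z$, form a stationary sequence. By recurrence, either all gaps vanish, or $t_j\to\pm\infty$ as $j\to\pm\infty$. The first case is a point mass. In the second, $0<\Lambda<\infty$ everywhere. Both cases are preserved by $D_a$, so we may assume the second.

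Integrating the law of $\Lambda(t+\cdot)$ over $t\in\mathbb R$ gives a $\sigma$-finite measure $\mathfrak M$ on functions. It is invariant under translations and all $D_a$. Restrict it to $\{1\le\Lambda(0)<2\}$, and regard the restriction $\mathfrak m$ as a measure on functions modulo doubling. We have restricted to a fundamental domain for doubling, which commutes with translations and with $D_a$. So $\mathfrak m$ is also invariant under these maps.

Fix $a>0$ and put
$$\delta_0=\log\frac{\Lambda(0)}{\Lambda(a)},\qquad\delta_1=\log\frac{\Lambda(a)}{\Lambda(2a)}.$$
For every $z$ we have $\mathfrak M(\Lambda(a)\le2^z<\Lambda(0))=a$. Integrating over $z\in[0,1]$ and unfolding gives $\int\delta_0\,d\mathfrak m=a\log2<\infty$.

The map $D_a$ changes $\delta_0$ to $\delta'=\log(1+e^{\delta_0})-\log(1+e^{-\delta_1})$. For $c>0$ we have $\delta'-c=\alpha(\delta_0)+\beta(\delta_1)$, where
$$\alpha(x)=\log\frac{1+e^x}{1+e^c},\qquad\beta(x)=\log\frac{1+e^{-c}}{1+e^{-x}}.$$
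Both functions have the sign of $x-c$, and their sum is $x-c$. Invariance under $D_a$ and under translation gives
$$\int\big(\alpha(\delta_0)+\beta(\delta_1)\big)_+d\mathfrak m=\int(\delta_0-c)_+d\mathfrak m=\int\big(\alpha(\delta_0)_++\beta(\delta_1)_+\big)d\mathfrak m<\infty .$$
So $\delta_0-c$ and $\delta_1-c$ almost never have opposite signs. Varying $c$ over the rationals gives $\delta_0=\delta_1$ almost everywhere. By right continuity, almost surely all second differences of $\log\Lambda$ with rational step vanish. Hence $\log\Lambda$ is affine. \qed

{\bf Proof of Theorem 5}

\emph{Step 1: averaging over signs.} Let $g$ be a bundle of size $R$ and put $X_R(B)=M(g(J)\oplus B)$. For a Lipschitz function $\chi$ of compact support let
$$\kappa_R=\E\int\big(\E_J\,\chi(X_R(B)-t)\big)^2dt ,$$
where $\E_J$ averages over $J$ only. By stationarity $\kappa_R$ does not depend on $B$.

Let $h$ be an independent bundle of size $L$, and write $\chi_t=\chi(X_R(B\oplus h(J'))-t)$. Together $g$ and $h$ form a bundle of size $R+L$. For fixed $J$, the gadget $g(J)\oplus B$ can be removed by stationarity. The conditional variance formula therefore gives
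$$\E\int\big(\E_{J'}\chi_t-\E_{J,J'}\chi_t\big)^2dt=\kappa_L-\kappa_{R+L}.$$
Thus $\kappa_R$ is nonincreasing, and hence convergent. The difference inside the square is Lipschitz in $t$, so
\begin{equation}\label{avg}
\E\sup_t\big(\E_{J'}\chi_t-\E_{J,J'}\chi_t\big)^2\to0\quad\text{as $L\to\infty$, uniformly in $R$ and $B$.}
\end{equation}

Next let $u^\pm(t)=\E_J\chi(X_R(B\oplus S^\pm)-t)$ for an arm $S$. Then $\E\int(u^\pm)^2=\kappa_R$. Adding one copy of $S$ changes the law of the unordered bundle $g$ by $o(1)$ in total variation as $R\to\infty$. So $\E\int(\frac12u^++\frac12u^-)^2=\kappa_R+o(1)$, and the parallelogram identity gives
\begin{equation}\label{flip}
\E\int(u^+-u^-)^2dt\to0\quad\text{as }R\to\infty .
\end{equation}

\emph{Step 2: a limit object.} Let $\chi^0(t)=(1-|t|)_+$ and $q_R=\max_t\E_J\chi^0(X_R(0)-t)$. Let $m_R$ be the lower median of $X_R(0)$ over $J$, and let $\mu_R$ be the law over $J$ of the pair $(X_R(0)-m_R,\ M^{g(J)})$. We allow the first coordinate to range over $[-\infty,\infty]$. By compactness, $(q_R,\mu_R)$ converges in distribution along a subsequence to some $(q,\mu)$.

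From now on $(\xi,M)$ denotes a sample from the random measure $\mu$, and $\langle\cdot\rangle$ denotes the $\mu$-average. Unconditionally, $M$ still has the law of the given state. Put
$$X(B)=\xi+M(B),\qquad\zeta(B)=\langle M(B)\rangle .$$

On $\{q>0\}$, $\xi$ is finite. To see this, use (\ref{avg}) with $B=0$ and $\chi=\chi^0$, at a point $t$ where $q_{R+L}$ is attained. If $X_R(h(J'))$ is farther from $t$ than $1+2\sum\|S_i\|$, summed over the arms of $h$, then $\E_{J'}\chi_t=0$ while $\E_{J,J'}\chi_t=q_{R+L}$. On $\{q_{R+L}\ge\delta\}$ this has small probability for large $L$, uniformly in $R$. Hence $X_R(0)-m_R$ is tight on $\{q_R\ge\delta\}$, for every $\delta>0$.

The limit has four further properties.

(a) For every $W$, the joint law of $\one\{q>0\}$ and the $\mu$-law of $M$ is unchanged when $M$ is replaced by $M^W$. On $\{q>0\}$ the same is true of the $\mu$-law of $X(\cdot)$, up to translation, when it is replaced by $X(W\oplus\cdot)$.

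Indeed, stationarity gives this for each $R$. Attaching $W$ changes $q_R$ by a bounded factor and $m_R$ by a bounded amount, so the statement passes to the limit.

(b) On $\{q>0\}$, the variables $X(B\oplus S^+)$ and $X(B\oplus S^-)$ have the same $\mu$-law. This follows from (\ref{flip}). In particular the $\mu$-law of $X(B\oplus h(J'))$ does not depend on $J'$.

(c) On $\{q>0\}$, the L\'evy distance between this $\mu$-law and the law of $X(B\oplus h(J'))$ over $J'$ alone tends to $0$ in probability as $L\to\infty$, uniformly in $B$.

Indeed, (\ref{avg}) passes to the limit $R\to\infty$ and gives closeness on all translates of each test function. By (a), the $\mu$-law is tight about its median, uniformly in $B$ and $L$.

(d) For each $C<\infty$, uniformly in gadgets $B^+,B^-$ on spins outside $h$,
$$\P\big(q=0,\ |M(B^++h(J^1))-M(B^-+h(J^2))|\le C\big)\to0\quad\text{as }L\to\infty.$$

Indeed, take $\chi\ge0$ equal to $1$ on $[-C-1,C+1]$. For finite $R$, the probability over $J^1$ that the difference is less than $C+1$ in absolute value is at most $\sup_t\E_{J'}\chi_t$, with $B=B^+$. Also $\sup_t\E_{J,J'}\chi_t$ is at most $q_R$ times a constant depending on $\chi$, $B^+$ and $h$. Let $R\to\infty$ and apply (\ref{avg}).

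\emph{Step 3: Gumbel laws.} Work on $\{q>0\}$. Let $F_W$ be the distribution function of $X(W)$ under $\mu$. By (a), the law $\mathcal L$ of its shape does not depend on $W$. We show that $\mathcal L$ is invariant under $D_a$.

Take a bundle $h$ of size $L$ and independent sign vectors $J^1,\ldots,J^{2K}$, and let
$$W=\max_{i\le K}\ \max\big(h(J^i),\ h(J^{K+i})-a\big).$$
By (b), $F_h:=F_{h(J)}$ does not depend on $J$. Put $F^*=(D_aF_h)^K$. Let $\hat F$ be the distribution function of $X(h(J))$ over $J$ alone. The mean of $F_W(t)$ over the sign vectors is
$$\bar F(t)=\big\langle\hat F(t)^K\hat F(t+a)^K\big\rangle.$$
By (c), the L\'evy distance between $\bar F$ and $F^*$ tends to $0$ in probability as $L\to\infty$.

Changing one sign vector changes $F_W(t)$ by at most $1-F_h(t)$. So the variance of $F_W(t)$ over the signs is at most $2K(1-F_h(t))^2$. If $1-F_h(t)\le K^{-2/3}$, this is $O(K^{-1/3})$. Otherwise $F^*(t)\le e^{-K^{1/3}}$. In both cases
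$$\E_{J^1,\ldots,J^{2K}}|F_W(t)-F^*(t)|\le|\bar F(t)-F^*(t)|+O(K^{-1/6}).$$
Integrate this over unit intervals around finitely many quantiles of $F^*$, and use monotonicity. It follows that the L\'evy distance between $F_W$ and $F^*$ tends to $0$ in probability as $L\to\infty$ and then $K\to\infty$.

The shapes of $F_W$ and $F_h$ both have law $\mathcal L$. So if $F$ has law $\mathcal L$, then $(D_aF)^K\Rightarrow\mathcal L$ as $K\to\infty$. The case $a=0$ gives $F^{2K}\Rightarrow\mathcal L$. By continuity $(D_aF)^{2K}=D_a(F^{2K})\Rightarrow D_a\mathcal L$. Hence $D_a\mathcal L=\mathcal L$.

By Lemma 3, each $X(B)$ has a Gumbel law or is constant under $\mu$. Let $y$ be the Gumbel parameter of $X(0)$, with $y=\infty$ for a constant. Set $y=0$ on $\{q=0\}$. Since $X(B)-X(0)$ is bounded, all $X(B)$ have the same parameter. So the law of $X(B)$ is that of $X(0)+\zeta(B)$. Now (a) gives (i), and (b) gives the first part of (ii).

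On $\{y=\infty\}$, $\zeta=M$ is a valuation with $M(B\oplus x_k)=M(B\oplus(-x_k))$. We show by induction on $k$ that the function $u$ in (\ref{rep}) for the first $k$ spins vanishes. Fix a pattern $x$ of the first $k-1$ spins and take $B=-3\cdot\one_{\ne x}$. Write $u_\pm=u(x,\pm1)$, so that $\min(u_+,u_-)=0$ by induction. The identity becomes
$$\max(1-u_+,-1-u_-)=\max(-1-u_+,1-u_-),$$
which forces $u_+=u_-=0$. This completes (ii).

\emph{Step 4: the formula.} Take a bundle of size $2L$ with two independent sign vectors $J^1,J^2$. The arms on which the signs agree form a common gadget, which (a) allows us to remove. The other arms form an independent bundle of size $L$ with signs $J$ and $-J$. So the statements below about $(J^1,J^2)$, and also (d), hold for a hub with signs $(J,-J)$. We prove (iii) separately on three events. All differences involved are bounded by $\max_\tau\|B_\tau\|$.

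On $\{0<y<\infty\}$ put $Z(B)=e^{y\zeta(B)}$. Let
$$W=\max(B^++h(J^1),\ B^-+h(J^2)),\qquad Z^\pm=Z(B^\pm\oplus h).$$
The signs of $h$ do not affect $Z^\pm$. A union bound in the upper tail of the Gumbel laws gives $Z(W)\le Z^++Z^-$. Let $t$ solve $F_{B^+\oplus h}(t)F_{B^-\oplus h}(t)=1/2$. Then
$$F_W(t)=2^{-Z(W)/(Z^++Z^-)}\ge\tfrac12 .$$
By (c) and the continuity of Gumbel laws, the mean of the left side over $J^1,J^2$ tends to $1/2$. So $Z(W)/(Z^++Z^-)\to1$ in probability, uniformly in $B^\pm$. The uniformity lets us treat the $r$ hubs one at a time. With $h=\sum_ih_i(J_i)$ we get
$$\frac{Z(\Hub_L(B))}{\sum_\tau Z(B_\tau\oplus h)}\to1\quad\text{in probability.}$$
Apply this also to $B=0$, take logarithms, and remove $h$ by (i). This proves the formula on this event.

On $\{y=0\}$ let $\hat\tau$ maximize $M(\sum_ih_i(\tau_iJ_i))$, with ties broken at random. For each pair of patterns, apply (d) to a hub at which they differ. With probability tending to one, $\hat\tau$ then wins by more than $2\max_\tau\|B_\tau\|$. When it does,
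$$M(\Hub_L(B))-M(\Hub_L(0))=M^{\Hub_L(0)}(B_{\hat\tau}).$$
Replacing $J_i$ by $-J_i$ leaves the function $\Hub_L(0)$ unchanged and flips $\hat\tau_i$. So $\hat\tau$ is uniform and independent of $q$ and $M^{\Hub_L(0)}$. Property (a) now gives the formula.

On $\{y=\infty\}$ the formula follows from (ii) and $\max S^+=\max S^-$. \qed

\section{Rigidity of Prices}
A \emph{rooted} tree gadget has a distinguished internal vertex $u$. Let $\Psi[b]$ be $\Psi$ with the field $bs_u$ added, and let $\Psi^\pm$ be $\Psi$ with $s_u$ fixed to $\pm1$. Then $\Psi[1](-x)=\Psi[-1](x)$, and
\begin{equation}\label{large}
\Psi[b]=|b|+\Psi^{\mathrm{sign}(b)}\quad\text{for }|b|>\deg u .
\end{equation}
Each branch at $u$ contributes to $\Psi^\pm$ either $\mp x$, if it is a terminal, or $\Psi_i[\mp1]$ for a smaller rooted gadget $\Psi_i$. The gadgets $\Psi^\pm$ are the $\oplus$-sums of these contributions.

A path of length two between $v$ and $v'$ contributes $1+s_vs_{v'}$ after its middle spin is optimized. We call such a path a \emph{link} and ignore the constant.

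{\bf Proof of Theorem 4} Fix $D\ge1$. Let $\mathcal S$ consist of the gadgets $\Psi[1]$, for all rooted $\Psi$ with at most $D$ edges. The gadget with one edge and one terminal gives $1-x_1$. Apply Theorem 5 to both states, using primes for the second.

Take any tree gadget and call $r\ge1$ of its internal vertices hubs. Let $B_\tau$ be its value when the hub spins are fixed to $\tau$. An arm $\Psi[J\tau_i]$ is realized by joining the root of $\Psi$ to hub $i$, by an edge if $J=-1$ and by a link if $J=1$. So every realization of $\Hub_L(B)$ is a tree gadget, up to a constant. Average (\ref{comp}) over the bundles and let $L\to\infty$. For every function $U$ of the original internal spins we get
\begin{equation}\label{Q}
Q(B)-Q(B_{-U})\le Q'(B_U)-Q'(B),
\end{equation}
and the same with the states exchanged.

\emph{Step 1: what both states must agree on.} Link $j\ge1$ further hubs to one of the hubs. Let $\mathcal A$ be a set of patterns of the original hubs. Take $U$ to be $\theta$ times the indicator that $\tau\in\mathcal A$ and that all $j$ new hubs disagree with the hub to which they are linked. Then $Q(B_U)$ is differentiable at $\theta=0$, with derivative
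$$\E\big[w(y)^j\pi_{\mathcal A}\big],\qquad w(y)=\frac1{1+e^{2y}},\qquad\pi_{\mathcal A}=\frac{\sum_{\tau\in\mathcal A}Z(B_\tau)}{\sum_\tau Z(B_\tau)}.$$
Here $Z=e^{y\zeta}$. The event $\{y=\infty\}$ contributes nothing, since the affected patterns are at least $2j$ below the maximum. By (\ref{Q}), the two states have the same derivative.

Taking $\mathcal A$ to be all patterns, we see that $w(y)$ has the same moments in both states. So $y$ has the same law. For general $\mathcal A$ it then follows that $\E[\pi_{\mathcal A}\mid y]$ is the same in both states, for almost every $y\in(0,\infty)$.

Define, as a function of $y$,
$$\delta(B)=\E[\zeta(B)\mid y]-\E[\zeta'(B)\mid y'=y].$$
It vanishes on constants, and by Theorem 5(i) it is additive under $\oplus$. We claim that for every rooted $\Psi$ with at most $D$ edges and almost every $y$,
\begin{equation}\label{claim}
\delta(\Psi[1])=\delta(\Psi[-1])=\delta(\Psi^+)=\delta(\Psi).
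\end{equation}
This implies the theorem. The gadget with one edge and one terminal is constant, so (\ref{claim}) gives $\delta(\pm x)=0$. The branch decomposition of $\Psi^+$ and induction then give $\delta(\Psi)=0$ for all $\Psi$. Integrate over $y$, and recall that $D$ is arbitrary.

For $y=\infty$ the claim is immediate from Theorem 5(ii). Two cases remain.

\emph{Step 2: the case $0<y<\infty$.} For $j\ge0$ put
$$Z_j=\sum_{\tau\in\{\pm1\}^j}Z(\Psi[\tau_1+\cdots+\tau_j]).$$
Link the root $u$ to $j$ hubs and to a new vertex $z$. Link $z$ to $2k$ more hubs, whose spins sum to $\omega$. Optimizing $s_z$ gives $|s_u+\omega|$. This equals $1$ if $\omega=0$, and $|\omega|+\mathrm{sign}(\omega)s_u$ otherwise. For $\mathcal A=\{\omega=0\}$ we therefore have
$$\pi_{\mathcal A}=\frac{t_kR_j}{1+t_kR_j},\qquad R_j=\frac{Z_j}{Z_{j+1}},\qquad t_k=\frac{\binom{2k}ke^y}{\sum_{i=1}^k\binom{2k}{k+i}e^{2iy}}.$$
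For fixed $y>0$, the numbers $t_k$ are positive and tend to $0$. Also $e^{-y}/2\le R_j\le e^y/2$. So $\E[tR_j/(1+tR_j)\mid y]$ is analytic near $t=0$, and by Step 1 its values at all $t_k$ are the same in both states. Hence $R_j$ has the same conditional moments, and the same conditional law, in both states. It follows that $\E[\log(Z_j/Z_0)\mid y]$ is the same in both states for every $j$.

By Theorem 5(ii), $Z_1=2Z(\Psi[1])=2Z(\Psi[-1])$. So $\delta(\Psi[\pm1])=\delta(\Psi)$. Next let $j\to\infty$. By (\ref{large}),
$$\frac{Z_j}{(2\cosh y)^jZ_0}\to\frac{Z(\Psi^+)+Z(\Psi^-)}{Z_0},$$
uniformly for fixed $y$. Applying Theorem 5(ii) to each branch gives $Z(\Psi^+)=Z(\Psi^-)$. Hence $\delta(\Psi^+)=\delta(\Psi)$.

\emph{Step 3: the case $y=0$.} Assume that $\alpha=\P(y=0)>0$. Fix integers $b$, $l$ and $k\ge1$. Let $B^\pm$ be the $\oplus$-sum of $k$ copies of $\Psi[b\pm1]$, on the same spins for both signs. Put
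$$V(l)=\E\big[\zeta(\max(B^++l,\ B^--l));\ y=0\big].$$

Link a new vertex $z$ to the roots of $k$ copies of $\Psi$. Link each root to $|b|$ hubs, and link $z$ to $|l|+2$ hubs. Let $r$ be the total number of hubs. Some pattern $\tau^*$ produces the field $b$ at every root and the field $l$ at $z$. Its payoff is $\max(B^++l,B^--l)$.

Add $j$ further hubs as in Step 1. Let $U$ be $s_z$ times the indicator that $\tau=\tau^*$ and that all new hubs disagree with their hub. Adding $\pm U$ changes just one of the $2^{r+j}$ payoffs, by replacing $l$ with $l\pm1$. The effect on $Q$ is as follows.
\begin{itemize}
\item The event $\{y=0\}$ contributes $2^{-r-j}(V(l\pm1)-V(l))$.
\item On $\{0<y<\infty\}$ the integrand changes by at most $e^yw(y)^j$. The quantity $e^y(2w(y))^j$ is at most $1$ and tends to $0$ as $j\to\infty$.
\item On $\{y=\infty\}$ the integrand does not change.
\end{itemize}
Multiplying (\ref{Q}) by $2^{r+j}$ and letting $j\to\infty$ gives
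$$V(l)-V(l-1)\le V'(l+1)-V'(l).$$
Sum this over $-n<l\le n$. For large $n$ we have $V(\pm n)=\alpha n+\E[\zeta(B^\pm);y=0]$, and likewise for $V'$. So at $y=0$,
$$k\big(\delta(\Psi[b+1])-\delta(\Psi[b-1])\big)=\delta(B^+)-\delta(B^-)\le2 .$$
Let $k\to\infty$, and then exchange the states. We obtain $\delta(\Psi[b+1])=\delta(\Psi[b-1])$ for every integer $b$. By (\ref{large}), all $\delta(\Psi[b])$ equal $\delta(\Psi^+)$. This proves (\ref{claim}). \qed

\section{Maximum Cut on ER Networks}
{\bf Proof of Theorem 1} Write $\nabla_ef=f(G\cup e)-f(G\setminus e)$, and let $\nabla_\Gamma$ be the product of the $\nabla_e$ over the edges of a copy of $\Gamma$. Since $f$ is invariant under relabeling, its orthogonal expansion is
$$f-\E f=\sum_\Gamma a_N(\Gamma)Y_\Gamma,\qquad a_N(\Gamma)=\E\nabla_\Gamma f .$$
For fixed $\Gamma$ we have $|a_N(\Gamma)|\le2^{e(\Gamma)}$ and $\E Y_\Gamma^2\sim N^{v(\Gamma)-e(\Gamma)}\lambda^{e(\Gamma)}/|\Aut\,\Gamma|$. Also
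\begin{equation}\label{infl}
\sum_\Gamma e(\Gamma)\,a_N(\Gamma)^2\,\E Y_\Gamma^2=p(1-p)\sum_e\E(\nabla_ef)^2\le\frac{\lambda N}2 .
\end{equation}
So the terms with more than $K$ edges have total variance at most $\lambda N/(2K)$. A fixed $\Gamma$ with no tree component has $v(\Gamma)\le e(\Gamma)$ and contributes variance $O(1)$. To prove (\ref{main}), it remains to show that $a_N(T)$ converges for each tree $T$, and that $T\sqcup\Gamma'$ contributes variance $o(N)$ when $\Gamma'$ is nonempty.

\emph{Trees.} Place $T$ on the last $v(T)$ nodes, and let $G'$ be the network on the other nodes. With high probability there are no other edges among the nodes of $T$. Asymptotically, each of them has $\Po(\lambda)$ edges to uniform nodes of $G'$. For $\Phi\subseteq E(T)$, let $T_\Phi$ be the forest with vertex set $V(T)$ and edge set $\Phi$, with $\Po(\lambda)$ terminals attached to each vertex. It is an $\oplus$-sum of tree gadgets. With $M$ the valuation of $G'$,
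$$\E[\nabla_Tf\mid G']=\sum_{\Phi\subseteq E(T)}(-1)^{e(T)-|\Phi|}\,\E[M(T_\Phi)\mid G']+o(1),$$
uniformly in $G'$. By Lemma 1 and Theorems 3 and 4, each realization of $T_\Phi$ has price $\Pi_*(T_\Phi)$ in every limit state. So for every stable weight,
\begin{equation}\label{coef}
\E[\gamma(G')\nabla_Tf]\to a(T):=\sum_{\Phi\subseteq E(T)}(-1)^{e(T)-|\Phi|}\,\E\,\Pi_*(T_\Phi).
\end{equation}
The choice $\gamma=1$ gives $a_N(T)\to a(T)$.

\emph{Disconnected terms.} Let $\Gamma=T\sqcup\Gamma'$ with $\Gamma'$ nonempty. Let $Y'$ be the statistic $Y_{\Gamma'}$ of $G'$, and put $g=Y'/\|Y'\|_2$. Orthogonality gives $a_N(\Gamma)\|Y'\|_2=\E[g\nabla_Tf]$. Since $\E Y_\Gamma^2=O(N\|Y'\|_2^2)$, it suffices to show that $\E[g\nabla_Tf]\to0$.

Summing over all edge sets $\Phi$, we have $\sum_\Phi(p(1-p))^{|\Phi|}\E(\nabla_\Phi g)^2=2^{e(\Gamma')}$. A fixed nonempty forest with $k$ edges has at least $cNp^{-k}$ copies. So each copy $\Phi$ satisfies $\E(\nabla_\Phi g)^2=O(1/N)$. Expanding $g(G'\cup\Phi)-g(G')$ in the differences along subsets of $\Phi$ shows that it tends to $0$ in $L^2$.

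Let $g_K$ be $g$ truncated to $[-K,K]$. Then $\gamma=1+(g_K-\E g_K)/(2K)$ is a stable weight, and (\ref{coef}) gives $\E[(g_K-\E g_K)\nabla_Tf]\to0$. Moreover $\E g=0$, $\E|g-g_K|\le1/K$, and $\nabla_Tf$ is bounded. Letting $K\to\infty$ proves the claim, and hence (\ref{main}). By orthogonality and (\ref{infl}), $\mathrm{Var}f/N\to\sigma^2\le\lambda/2$.

\emph{Normality.} Expand $\E[Y_{T_1}\cdots Y_{T_k}]$ over tuples of copies. A tuple contributes only if each of its edges is covered at least twice. Each component of its union then contains at least two copies. The tuples whose union has $c$ components contribute $O(N^c)$. So only the tuples that split into disjoint pairs of identical copies matter at order $N^{k/2}$. These give the moments of independent normal variables. Thus the $Y_T/\sqrt N$ converge jointly to independent centered normal variables with variances $\lambda^{e(T)}/|\Aut\,T|$. With (\ref{main}) this proves the central limit theorem for $f$. The statement for $\MC$ follows from $\MC=(m+f)/2$, because $m-\E m$ is $Y_T$ for the single edge.

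\emph{Positivity.} Let
$$\mathcal Y=\sum_{u\ne v}(A_{uv}-p)\,\one\{u\text{ has no neighbor other than possibly }v\}.$$
This is a linear combination, with bounded coefficients, of the numbers of nodes of degree $0$ and $1$. So $\mathrm{Var}\,\mathcal Y=O(N)$, and clearly $\E\mathcal Y=0$. On the indicated event $\nabla_{uv}f=\nabla_{uv}\MC=1$. Hence the covariances of $\mathcal Y$ with $f$ and with $\MC$ are both $(\lambda e^{-\lambda}+o(1))N$. By the Cauchy--Schwarz inequality, both limiting variances are positive. \qed

{\bf Proof of Theorem 2} The network $\tilde G$ has the same law as $G$, so (\ref{main}) holds for both. The pairs $(A_e,\tilde A_e)$ are independent, with covariance $(1-p_0+o(1))p$. The same moment computation shows that the tree statistics of the two networks are jointly asymptotically normal. The limiting correlation of $Y_T(G)$ and $Y_T(\tilde G)$ is $(1-p_0)^{e(T)}$, and different trees are uncorrelated. \qed

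\section{Signed Networks}
In a signed network, one seeks two groups with positive edges inside them and negative edges between them. Give each edge of $G$ an independent sign $J_{ij}$, equal to $-1$ with probability $\nu$, and let $f=\max_s\sum_{ij\in G}J_{ij}s_is_j$. For $\nu=1/2$, $-f$ is the ground state energy of the $\pm1$ Viana--Bray model.

{\bf Theorem 6} \emph{For fixed $\lambda>0$ and $\nu\in[1/2,1]$, $\mathrm{Var}f/N$ converges to a positive finite limit, and $(f-\E f)/\sqrt{\mathrm{Var}f}\Rightarrow\mathcal N(0,1)$.}

{\bf Proof of Theorem 6} Give the half-edges independent signs $\varepsilon$ of mean $\sqrt{2\nu-1}$. Then $-\varepsilon\varepsilon'$ has the law of $J$. Let every pair of nodes carry each possible signed edge independently, with probability $p$ times the probability of its two signs. This changes $f$ by $O(1)$ in $L^2$. We make three changes to Sections 3 and 4.

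First, the cavity spins of a network are $x_i=\varepsilon_is_{v_i}$, with independent half-edge signs $\varepsilon_i$. The gadget $I=-x_1x_2$ then represents a uniformly placed random signed edge. Stability of weights refers to signed forests.

Second, a tree gadget prescribes a sign, of positive probability, for each half-edge at an internal vertex. Occurrences and isomorphisms must respect these signs. The half-edges at terminals receive random signs when we plant, and $\St$ has random signs. The proof of Lemma 1 is unchanged, with $c_\Psi$ multiplied by the probability of the prescribed signs.

Third, in Lemma 2 the signs of the half-edges are fixed in advance, and $\mathcal K$ is evaluated at the signed spins $\varepsilon s_u$. Equality of signed spins in all nearly optimal configurations is still an equivalence relation. So the lemma holds, and the proof of Theorem 3 goes through for signed tree gadgets.

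The ordinary tree gadgets are those with all signs $+1$, so the stationary states obtained are compatible. Every signed tree gadget is an ordinary one up to a constant, after its positive edges are replaced by links. So Theorem 4 determines all the prices.

Section 7 now applies with $\Gamma$ ranging over multigraphs with signed half-edges. A component with a multiple edge is not a tree, so the same terms are negligible. In the positivity argument we sum over signed edges, and $\nabla_ef=1$ still holds for a pendant edge of either sign. \qed

\section{Conclusion}
On ER networks of any fixed average degree, the optimal value $H(G)$ of the two-group disassortative function has normal fluctuations of exact order $N^{-1/2}$. They are carried by the counts of small trees, and the same counts determine how the optimum responds to a perturbation. The constants $a(T)$ are defined as limits. We give no closed formula for them and no rate of convergence.

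Theorems 4 and 5 are statements about arbitrary stationary states. The sign of the interaction matters when we prove compatibility, through the positive semidefinite kernel of Lemma 2. That argument is not available for modularity or minimum bisection, whose limit laws we leave open.

\begin{thebibliography}{99}
\bibitem{AC} M. Aizenman and P. Contucci, On the stability of the quenched state in mean-field spin-glass models, J. Stat. Phys. 92 (1998).
\bibitem{ASS} M. Aizenman, R. Sims and S. Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, Phys. Rev. B 68 (2003).
\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. 41 (2013).
\bibitem{Boe} S. Boettcher, Simulations of ground state fluctuations in mean-field Ising spin glasses, arXiv:0906.1292.
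\bibitem{Cao} S. Cao, Central limit theorems for combinatorial optimization problems on sparse Erd\H{o}s--R\'enyi graphs, arXiv:1905.08366.
\bibitem{CKRZZ} A. Coja-Oghlan, D. Kaaser, M. Rolvien, P. Zakharov and K. Zampetakis, Fluctuations of the Ising free energy on Erd\H{o}s--R\'enyi graphs, arXiv:2601.08590.
\bibitem{CGHS} D. Coppersmith, D. Gamarnik, M. Hajiaghayi and G. Sorkin, Random MAX SAT, random MAX CUT, and their phase transitions, Random Structures Algorithms 24 (2004).
\bibitem{CM} M. Crandall and A. Majda, Monotone difference approximations for scalar conservation laws, Math. Comp. 34 (1980).
\bibitem{DMS} A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, Ann. Probab. 45 (2017).
\bibitem{FL} S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. 111 (2003).
\bibitem{GT} F. Guerra and F. L. Toninelli, The high temperature region of the Viana--Bray diluted spin glass model, arXiv:cond-mat/0302401.
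\bibitem{Jan} S. Janson, Orthogonal decompositions and functional limit theorems for random graph statistics, Mem. Amer. Math. Soc. 111 (1994).
\bibitem{MP} M. M\'ezard and G. Parisi, The cavity method at zero temperature, J. Stat. Phys. 111 (2003).
\bibitem{OAI} OpenAI, The M\'ezard--Parisi formula for diluted spin glasses, preprint (2026), github.com/openai/math.
\bibitem{Pan} D. Panchenko, The M\'ezard--Parisi formula, arXiv:2610.39545.
\bibitem{RA} A. Ruzmaikina and M. Aizenman, Characterization of invariant measures at the leading edge for competing particle systems, Ann. Probab. 33 (2005).
\bibitem{Sal} J. Salez, The interpolation method for random graphs with prescribed degrees, arXiv:1404.6647.
\bibitem{Sch} K. Schmidt, Cocycles on Ergodic Transformation Groups, Macmillan (1977).
\bibitem{ZL} W. Zhang and C. C. Lim, The concentration and stability of the community detecting functions on random networks, arXiv preprint (March 2012).
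\end{thebibliography}

\end{document}
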